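# Consistency and inconsistency of boosting with truncated and other nonconvex loss functions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Truncated losses are used in boosting to limit the influence of outliers. Their Fisher consistency concerns a global minimizer, which boosting may never approach. We ask when the algorithm itself attains the Bayes error in binary classification. We consider nonincreasing margin losses with mild regularity, a small constant step-size, and exact least squares base learners with dense span. For smooth losses, we determine exactly when early-stopped gradient boosting is consistent for all distributions and all such base learners of limited complexity. The loss $L$ must be unbounded, its slope must not vanish at negative margins, and $L'(u)/L'(-u)$ must be nonincreasing for $u\ge0$. Otherwise there is a problem on which every iterate stays away from the Bayes error. For bounded losses, the same failure occurs for difference of convex boosting with any fixed number of inner iterations. A growing inner loop restores consistency under conditions on the decomposition of the loss. In particular, consider warm-started boosting of the difference logistic loss on $\mathbb R^d$, with trees of fixed size at least $d+1$ and $o(n/\log n)$ steps in total. It is universally consistent if and only if the number of inner iterations tends to infinity.

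**MSC 2020 subject classifications:** Primary 62H30, 62G20; secondary 62G35, 90C26.

**Keywords and phrases:** Boosting, Bayes consistency, truncated loss, difference of convex, MM algorithm.

**Contents:** 1. Introduction; 2. Robust loss functions; 3. Boosting nonconvex loss functions; 4. Consistency analysis; 5. Discussion; Appendix A: Proofs.

## 1. Introduction

Boosting builds a classifier by repeatedly fitting a simple model to the negative gradient of a loss [9]. Its statistical justification is consistency: with a rich base learner and early stopping, the misclassification error tends to the Bayes error. This is well established for convex losses [1, 2, 19, 22].

Convex losses are sensitive to mislabeled observations [14]. A common remedy is a bounded loss, which lets the algorithm give up on badly misclassified points [8, 11, 17, 21]. Wang [20] combined truncated losses with majorization-minimization (MM) to obtain the difference of convex boosting algorithm (DCBA). An outer loop replaces the loss by a convex surrogate, and an inner loop boosts the surrogate. That paper proves numerical convergence and leaves statistical consistency open.

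Little is known about consistency without convexity. Nock and Mansour [16] bound the training loss for very general losses under weak learning and weight regularity assumptions. Delong et al. [6] study in-sample convergence of tree boosting. The closest work is that of Li and Bradic [12], who consider bounded losses whose conditional risk has a single critical point. They give a consistency result for Arch Boost, which they analyze as an empirical risk minimizer. Arch Boost uses a different base fit and a line search, and is not covered here. Our results show that their condition on the loss does not make gradient boosting consistent.

This paper makes three contributions, under the regularity conditions and step-size restriction of Sections 2 and 3.

1. We characterize the smooth losses for which gradient boosting is consistent for every distribution and every admissible base learner. The loss may grow arbitrarily slowly, but it must be unbounded and its conditional risks must be unimodal.
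2. Every bounded loss makes the DCBA inconsistent when the inner loop has fixed length, whatever the stopping rule. For the truncated logistic and difference logistic losses, this happens with trees of any fixed size and noiseless labels.
3. With a growing inner loop and a suitable convex part, the DCBA is consistent for any fixed number of outer iterations. For smooth bounded losses with unimodal conditional risks, the number of outer iterations may also grow, and the algorithm then attains the global infimum of the nonconvex risk.

Thus the length of the inner loop can decide whether a robust boosting algorithm learns the Bayes rule.

Section 2 describes the losses and Section 3 the algorithm. Section 4 states the results and applies them to examples. Section 5 discusses limitations. All proofs are in the Appendix.

## 2. Robust loss functions

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\sim P$, with $Y\in\{-1,+1\}$ and $p(x)=P(Y=1\mid X=x)$. Write $P_n$ for the empirical measure, and $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$ for its inner product and norm. With $\operatorname{sign}(0)=+1$, the excess misclassification error of $f$ is
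$$\mathcal E(f)=E\big[\,|2p(X)-1|\,\mathrm I\{\operatorname{sign}f(X)\ne\operatorname{sign}(2p(X)-1)\}\big].$$

We consider functions of the margin $u=yf$ of the following form. This condition is assumed throughout.

**Condition 1.** *The loss $L=\ell+\ell_s$ is nonnegative and nonincreasing on $\mathbb R$. The function $\ell$ is convex with $\zeta$-Lipschitz derivative, and $\ell_s$ is concave with right derivative $c$. The weight $w=-\ell'-c$ satisfies $w(0)>0$ and is monotone near $-\infty$ and near $+\infty$.*

We call $L$ *smooth* if, in addition, it is twice continuously differentiable with $|L''|\le\zeta$. For a loss with such curvature the decomposition is no restriction, since one may take $\ell(u)=\zeta u^2/2$.

Let $\sigma(u)=1/(1+e^{-u})$. Table 1 lists two losses from [20] that satisfy Condition 1 with $\ell(u)=\log(1+e^{-u})$ and $\zeta=1/4$. The second is smooth.

TABLE 1. *Two bounded losses.*

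| Loss | $L(u)$ | $w(u)$ |
|---|---|---|
| Truncated logistic, $s\le0$ | $\min\{\ell(u),\ell(s)\}$ | $\sigma(-u)\,\mathrm I(u\ge s)$ |
| Difference logistic, $s>0$ | $\ell(u)-\ell(u+s)$ | $\sigma(-u)-\sigma(-u-s)$ |

Every smooth loss is Fisher consistent [13]. Consistency of the algorithm depends on three further properties:

- **(P1)** $L$ is unbounded.
- **(P2)** $w(u)>0$ for all $u\le0$.
- **(P3)** $w(u)/w(-u)$ is nonincreasing on $[0,\infty)$.

To interpret (P3), let $C_p(u)=pL(u)+(1-p)L(-u)$ be the conditional risk. For smooth $L$ satisfying (P2),
$$C_p'(u)=\{w(u)+w(-u)\}\{q(u)-p\},\qquad q(u)=\frac{w(-u)}{w(u)+w(-u)}. \tag{1}$$
Since $q(-u)=1-q(u)$, property (P3) says that $q$ is nondecreasing, so that every $C_p$ is unimodal. When $q$ is strictly increasing, it is the inverse link of a proper composite loss [18].

## 3. Boosting nonconvex loss functions

### 3.1. Difference of convex boosting algorithm

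Algorithm 1 is the DCBA of [20], started at zero, with a constant step-size $0<\nu\le1/(2\zeta)$. For the losses in Table 1 this allows every $\nu\in(0,1]$.

**Algorithm 1** (DCBA)

1. Set $f^{(0)}=0$.
2. For $k=1,\dots,K$:
   - Set $f=f^{(k-1)}$ (warm start) or $f=0$ (cold start).
   - Repeat $M$ times: compute $U_i=-y_i\{\ell'(y_if(x_i))+c(y_if^{(k-1)}(x_i))\}$, choose $g\in\operatorname{argmin}_{h\in\mathcal G_n}\|U-h\|_n$, and replace $f$ by $f+\nu g$.
   - Set $f^{(k)}=f$.
3. Output $\operatorname{sign}(f^{(K)})$.

Ties may be broken arbitrarily. The warm start is meant unless stated otherwise. For $M=1$ the residual is $U_i=y_iw(y_if(x_i))$, and the algorithm is ordinary functional gradient boosting of $L$.

### 3.2. Base learners

The class $\mathcal G_n$ is a union of linear spaces of bounded functions, each of dimension at most a fixed $J$. Let $N_n$ bound the number of distinct restrictions of these spaces to any $n$ points. We call $(\mathcal G_n)$ *admissible* for $P$ if the classes are nested, their union has dense span in $L^2(P_X)$, and $\log N_n=o(n)$.

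For componentwise linear least squares, $\mathcal G_n$ consists of the multiples of $N_n$ predictors. For regression trees on $\mathbb R^d$ with at most $J$ leaves, $N_n$ is polynomial in $n$. Trees are admissible for every $P$ when $J\ge d+1$, since they then include indicators of orthants [5].

The positive results allow any iteration counts with
$$K_nM_n\log(nN_n)=o(n). \tag{2}$$

## 4. Consistency analysis

An estimator $\hat f$ is *consistent* if $\mathcal E(\hat f)\to0$ in probability. We say that the algorithm *fails at every iteration* if, for some $\delta>0$,
$$\Pr\{\mathcal E(f)\ge\delta\text{ for every inner and outer iterate }f\text{ of the run with }K=\infty\}\to1 .$$
In that case no stopping rule is consistent, even one that knows $P$.

### 4.1. Functional gradient boosting

Let $M=1$, let $a_t$ be the empirical norm of the $t$-th base fit, and define
$$\hat t\in\operatorname*{argmin}_{1\le t\le K_n}\ a_t\Big(1+\sum_{j<t}a_j\Big). \tag{3}$$

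**Theorem 1.** *Let $L$ be smooth and $M=1$.*

*(i) Suppose (P1)–(P3) hold. For every $P$, every admissible $(\mathcal G_n)$ and every $K_n\to\infty$ satisfying (2), the estimator $f^{(\hat t-1)}$ is consistent.*

*(ii) Otherwise, there are a distribution $P$ and an admissible componentwise linear base learner, with $N_n=O(n)$, for which the algorithm fails at every iteration.*

Part (i) combines two known devices. One is the summability argument of Jones [10] for projection pursuit. The other is testing a gradient against the direction to a minimizer, as in the variational coherence condition of [23].

Part (ii) needs different mechanisms for (P1) and (P3). A bounded loss exerts an integrable pull on a misclassified point. A sequence of ever rarer observations, with finite total mass, can overpower this pull forever. When (P3) fails, the fit can instead oscillate on a scale that the other predictors do not resolve, so that its residuals average to zero. This resembles microstructure in nonconvex variational problems [15]. The main work is to show that greedy selection enters such a state without first passing through a good classifier.

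### 4.2. MM boosting with a fixed inner loop

The obstruction from boundedness needs neither smoothness nor $M=1$.

**Theorem 2.** *Let $L$ be bounded and let $M\ge1$ be fixed. There are a distribution with Bayes error zero and an admissible componentwise linear base learner, with $N_n=O(n)$, for which Algorithm 1 fails at every iteration.*

The predictors in Theorem 2 are constructed for the given loss. When the weight decays exponentially, standard trees suffice.

**Theorem 3.** *Suppose that, for some $0<b_1\le b_2$,*
$$b_1e^{-u}\le w(u)\le b_2e^{-u},\qquad w(-u)\le b_2e^{-u}\qquad(u\ge0). \tag{4}$$
*Fix $M\ge1$, $d\ge1$ and $J\ge2$. There is a distribution on $J+1$ points of $\mathbb R^d$, with Bayes error zero, for which Algorithm 1 with trees of at most $J$ leaves fails at every iteration.*

### 4.3. MM boosting with a growing inner loop

We now require the convex part to resemble the logistic loss.

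**Condition 2.** *The function $\ell$ is strictly convex, and $B=\sup_u|\ell(u)-\lambda\max(-u,0)|$ is finite for some $\lambda>0$.*

Both losses in Table 1 satisfy Condition 2. So does every smooth bounded loss, with a suitable decomposition and with $\zeta$ increased by $1/4$. Indeed, such a loss is concave near $-\infty$ and convex near $+\infty$, and we may take $\ell''=(L'')_++\sigma'$ with $\ell(\infty)=\ell'(\infty)=0$.

Under Condition 2 we have $0\le c\le\lambda$, because $c$ is nonincreasing, $c(\infty)=0$ and $c\le-\ell'$. Extend $c$ and $\sigma$ to $[-\infty,\infty]$ by limits. Put $v_0(p)=0$, and let $v_k(p)\in[-\infty,\infty]$ be the minimizer in $u$ of the strictly convex function
$$Q_k(p,u)=p\ell(u)+(1-p)\ell(-u)+u\{p\,c(v_{k-1})-(1-p)\,c(-v_{k-1})\}. \tag{5}$$
This is the MM iteration for the scalar function $C_p$.

**Theorem 4.** *Assume Condition 2. Let $(\mathcal G_n)$ be admissible for $P$, let $M_n\to\infty$, and let (2) hold.*

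*(i) Fix $K\ge1$. Suppose that $c$ is continuous at $\pm v_k(p(X))$ almost surely for $1\le k<K$, as it is whenever $L$ is differentiable. Then $f^{(K)}$ is consistent, with either the warm or the cold start.*

*(ii) Suppose $L$ is smooth and bounded and satisfies (P2) and (P3). Then $f^{(K_n)}$ is consistent with the warm start. If $K_n\to\infty$, then also*
$$E\,L(Yf^{(K_n)}(X))\to\inf_fE\,L(Yf(X))$$
*in probability. Here the expectation is over a new observation, and the infimum is over all measurable functions.*

Together with Section 4.2, this gives an exact condition on the iteration counts.

**Corollary 4.1.** *Let $L$ be smooth and bounded, and assume Condition 2, (P2) and (P3). Let $K_nM_n\log n=o(n)$.*

*(i) The estimator $f^{(K_n)}$ is consistent for every $P$ and every admissible base learner with polynomially bounded $N_n$ if and only if $M_n\to\infty$.*

*(ii) Suppose also that (4) holds, and use trees with a fixed number $J\ge d+1$ of leaves. Then $f^{(K_n)}$ is consistent for every $P$ on $\mathbb R^d\times\{-1,+1\}$ if and only if $M_n\to\infty$.*

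### 4.4. Examples

**Difference logistic loss.** Here (4) and (P2) hold, and
$$\frac{w(u)}{w(-u)}=\frac{e^u+e^s}{1+e^{u+s}}$$
is decreasing. Both parts of Corollary 4.1 apply.

**Truncated logistic loss.** Condition (4) holds, so tree boosting can fail for every fixed $M$. In (5) we have $v_1=\operatorname{logit}p$. The sequence $v_k$, $k\ge1$, is constant if $|v_1|<|s|$, and $|v_k|$ is nondecreasing otherwise. Hence Theorem 4(i) applies whenever $P(|\operatorname{logit}p(X)|=|s|)=0$. For a given $P$, this excludes at most countably many values of $s$.

**Slowly growing losses.** Let $w(u)=\sigma(-u)(1+u^2)^{-\gamma/2}$ with $\gamma>0$, and $L(u)=\int_u^\infty w$. The weight of an outlier tends to zero, and $w(u)/w(-u)=e^{-u}$. Theorem 1(i) applies exactly when $\gamma\le1$. At $\gamma=1$ the loss grows only logarithmically.

**Truncation with a remaining slope.** Let $w(u)=\sigma(-u)\{\kappa+(1-\kappa)\sigma(3(u-s))\}$ with $0<\kappa<1$. This loss is smooth, strictly decreasing and unbounded. At $\kappa=0$ the ratio in (P3) tends to infinity, so (P3) fails for small $\kappa>0$. Theorem 1(ii) then applies, although the loss is unbounded.

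## 5. Discussion

Fisher consistency does not determine whether a nonconvex boosting algorithm learns. The results give two ways to downweight outliers and keep consistency. One is a slowly growing loss that satisfies (P2) and (P3). The other is a bounded loss with a long inner loop, as in Theorem 4. The cold start with a fixed number of outer iterations is of the second kind, which gives some theoretical support to the preference for cold starts in [20].

The negative results are worst-case statements, and the excess error $\delta$ can be small. We do not treat the hinge loss, multi-class losses, line searches or greedily grown trees, and we give no rates. Two questions remain open: whether every bounded loss fails with trees for fixed $M$, and whether Theorem 4(ii) extends to consistency for the truncated logistic loss.

## Appendix A: Proofs

Write $L_n(f)=P_nL(Yf)$. The surrogate in outer loop $k$ is
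$$H_k(f)=P_n\big[\ell(Yf)+\ell_s(Yf^{(k-1)})+c(Yf^{(k-1)})\,Y(f-f^{(k-1)})\big].$$
It satisfies $H_k\ge L_n$, with equality at $f^{(k-1)}$, and its negative gradient is $U$.

**Lemma A.1.** *Each base fit $g$ satisfies*
$$|\langle U,h\rangle_n|\le\|g\|_n\|h\|_n\quad(h\in\mathcal G_n), \tag{6}$$
$$H_k(f+\tau\nu g)\le H_k(f)-\tau\nu\|g\|_n^2/2\quad(0\le\tau\le1). \tag{7}$$
*With the warm start, the sum of $\|g\|_n^2$ over all steps is at most $2L(0)/\nu$. Moreover, $L_n\le L_n(f^{(k)})$ on the whole polygonal path of iterates after $f^{(k)}$.*

**Proof:** Since $\mathcal G_n$ is closed under scalar multiplication, $\langle U,g\rangle_n=\|g\|_n^2$. Comparing $g$ with the best multiple of $h$ gives (6). Inequality (7) follows from $\zeta$-smoothness of $H_k$ and $\nu\zeta\le1/2$. The remaining claims follow from (7) and majorization. ∎

The next lemma is a finite version of the argument in [10].

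**Lemma A.2.** *Let $a_t\ge0$, $\sum_{t=1}^Ta_t^2\le A$, $s_1\ge1$ and $s_{t+1}=s_t+a_t$. Then $\vartheta=\min_{t\le T}a_ts_t$ satisfies*
$$\vartheta\log(1+2\vartheta T/s_1^2)\le2A.$$
*In particular, for fixed $A$, $\vartheta\to0$ as $T/s_1^2\to\infty$.*

**Proof:** We have $A\ge\vartheta\sum_ta_t/s_t\ge\vartheta\log(s_{T+1}/s_1)$ and $s_{t+1}^2\ge s_t^2+2\vartheta$. ∎

**Lemma A.3.** *Assume (2), and let $\mathcal F_n$ be the set of sums of $T=K_nM_n$ members of $\mathcal G_n$. For bounded measurable $b(x,y)$ and $\psi:\mathbb R\to\mathbb R$ of bounded variation,*
$$\sup_{f\in\mathcal F_n}|(P_n-P)\,b\,\psi(f)|=o_P(1).$$
*The same holds with $\psi(Yf)$ in place of $\psi(f)$.*

**Proof:** Up to a constant, $\psi$ is a mixture of indicators of half-lines under a finite signed measure. It therefore suffices to treat these indicators uniformly. The positivity sets of a linear space have VC dimension at most the dimension of the space. By Sauer's lemma, the sets $\{f>t\}$ and $\{f\ge t\}$ thus have at most $S=N_n^T(n+1)^{JT+1}$ traces on the sample [7, Chapter 13]. Symmetrization and the maximal inequality for a finite class [3] bound the expected supremum by $2\|b\|_\infty\sqrt{2\log(2S)/n}$, which tends to zero. For the last claim, split according to the value of $Y$. ∎

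### Proof of Theorem 1(i)

Let $f=f^{(\hat t-1)}$, and let $U$ be its residual.

*Step 1: the residual is asymptotically orthogonal to $f$ and to fixed functions.* By Lemmas A.1 and A.2, the minimum in (3) tends to zero. By (6), $\langle U,f\rangle_n\to0$, and $\langle U,\bar f\rangle_n\to0$ for each fixed $\bar f$ in the span of $\bigcup_n\mathcal G_n$.

Smoothness and $L\ge0$ give $w^2\le2\zeta L$, so $\|U\|_n^2\le2\zeta L(0)$. By density and the Cauchy–Schwarz inequality, every fixed bounded measurable $f^\circ$ satisfies
$$P_n\big[w(Yf)(Yf^\circ-Yf)\big]=\langle U,f^\circ-f\rangle_n=o_P(1). \tag{8}$$

*Step 2: passage to the population.* Fix $R_0>0$ and $R\ge\max\{R_0,w(0)/\zeta\}$. Define
$$f^\circ(x)=\inf\{u\in[-R,R]:q(u)\ge p(x)\},$$
with value $R$ if the set is empty.

When $Yf<-R$, the integrand in (8) is nonnegative. When $Yf>R$, it is at least $-\epsilon_R$, where $\epsilon_R=2\sup_{u>R}uw(u)$. Since $w$ is integrable and eventually monotone on $[0,\infty)$, we have $\epsilon_R\to0$. Apply Lemma A.3 to the remaining part and condition on $X$. This gives
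$$E\big[\mathrm I(|f|\le R)\,C'_{p(X)}(f)(f-f^\circ)\big]\le\epsilon_R+o_P(1). \tag{9}$$
By (1) and (P3), the integrand in (9) is nonnegative.

*Step 3: errors with moderate $|f|$.* Let $\mathcal W$ be the set where $\operatorname{sign}f\ne\operatorname{sign}(2p-1)$. Let $w_0=\min_{[-R_0,0]}w$, which is positive by (P2).

Since $C_p'(0)=-(2p-1)w(0)$ and $C_p'$ is $\zeta$-Lipschitz, $f^\circ$ has the sign of $2p-1$ when $p\ne1/2$, and $|f^\circ|\ge|2p-1|w(0)/\zeta$. Property (P3) gives $w(u)\le w(-u)$ for $u\ge0$. Hence $|C_p'(f)|\ge|2p-1|w_0$ on $\mathcal W\cap\{|f|\le R_0\}$. By (9),
$$E\big[(2p-1)^2\,\mathrm I(\mathcal W,\ |f|\le R_0)\big]\le\frac{\zeta\epsilon_R}{w(0)w_0}+o_P(1).$$
As $R$ is arbitrary, the left side is $o_P(1)$.

*Step 4: errors with large $|f|$.* On $\mathcal W\cap\{|f|>R_0\}$, the event $Yf<-R_0$ has conditional probability at least $1/2$. Also $P_n(Yf<-R_0)\le L(0)/L(-R_0)$, because $L_n(f)\le L(0)$. Lemma A.3 and Step 3 now give
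$$\mathcal E(f)\le2L(0)/L(-R_0)+o_P(1).$$
Let $R_0\to\infty$ and use (P1). ∎

### Conventions for the counterexamples

The *score* of a predictor $h$ is $\langle U,h\rangle_n/\|h\|_n$. Componentwise least squares selects a predictor with largest absolute score. The algorithm then adds $\nu\langle U,h\rangle_n/\|h\|_n^2$ to its coefficient.

It suffices to construct nested finite sets $\mathcal D_1\subset\mathcal D_2\subset\cdots$ of bounded predictors with dense span, such that the algorithm fails at every iteration for each fixed $\mathcal D_r$, with $\delta$ independent of $r$. The same then holds for $\mathcal D_{r_n}$ if $r_n\to\infty$ slowly enough, and we may keep $|\mathcal D_{r_n}|=O(n)$.

### Proof of Theorem 2

Subtracting a constant, assume $L(\infty)=0$.

*Step 1: the distribution.* Since $L$ is bounded, $w$ is integrable. By Condition 1, $w$ is also bounded, and $W(\theta)=\sup_{u\ge\theta}w(-u)$ is nonincreasing and integrable on $[0,\infty)$. By right continuity, choose $b\in(0,1]$ with $w\ge w(0)/2$ on $[0,b]$.

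The sample space has sites $0,1,2,\dots$. Site $0$ has label $-1$ and mass $\kappa_0$. Site $j\ge1$ has label $+1$ and mass
$$\kappa_j=\kappa_0\Big\{2^{-j}+\frac{4W(2^{j-1}-1)}{z_jw(0)}\Big\},\qquad z_j=b2^{-j}.$$
The terms in braces are summable by Cauchy condensation, and $\kappa_0$ is chosen to make the total mass one. Site $1$ consists of two points of equal mass, and the other sites are single points. Let $\chi$ equal $+1$ and $-1$ at the two points of site $1$, and zero elsewhere.

Let $h$ equal $1$ at site $0$ and $z_j$ at site $j\ge1$. For $\theta\in[2^{j-1}-1,2^j-1]$ we have $\theta z_j\le b$, so
$$\kappa_jz_jw(\theta z_j)\ge\kappa_jz_jw(0)/2>2\kappa_0w(-\theta). \tag{10}$$
Consequently, for all $\theta\ge0$,
$$\Gamma(\theta):=\sum_{j\ge1}\kappa_jz_jw(\theta z_j)-\kappa_0w(-\theta)\ge\frac12\sum_{j\ge1}\kappa_jz_jw(\theta z_j), \tag{11}$$
and $\Gamma$ is bounded away from zero on bounded intervals.

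Put $A_j=2/(\kappa_jz_j)+2M/\kappa_0$ and $\delta_j=2^{-M-2}\sqrt{\kappa_1}/A_j$. With $\mathbf 1_j$ the indicator of site $j$, let
$$\mathcal D_r=\{h,\ \chi\}\cup\{\chi+\delta_j\mathbf 1_j:1\le j\le r\}.$$
The union has dense span, because $h-\sum_{j\le r}z_j\mathbf 1_j\to\mathbf 1_0$.

Fix $r$. The sample space is countable, so $P_n\to P$ in total variation. All statements below hold once this distance is small enough.

*Step 2: the algorithm first moves along $h$.* Fix $\theta^*<\infty$. We claim that an outer loop starting at $\theta h$, with $0\le\theta\le\theta^*$, selects only $h$.

At the first step of the loop, $\langle U,h\rangle_n\in[\Gamma(\theta)/2,2\Gamma(\theta)]$. A step along $h$ multiplies this inner product by a factor in $[1/2,1]$, because $\ell$ is convex and $\nu\zeta\le1/2$. Also $\kappa_0/2\le\|h\|_n^2\le1$. As long as only $h$ has been selected in the loop, its score is therefore at least $2^{-M}\Gamma(\theta)$, and its coefficient has increased by at most $4M\nu\Gamma(\theta)/\kappa_0$.

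By (11), the residual at site $j\ge1$ then has absolute value at most
$$w(\theta z_j)+4\zeta M\nu\Gamma(\theta)/\kappa_0\le A_j\Gamma(\theta).$$
The residuals at the two points of site $1$ are equal. Every predictor other than $h$ has empirical norm at least $\sqrt{\kappa_1}/2$. Its absolute score is thus at most
$$\frac{2}{\sqrt{\kappa_1}}\Big(A_1|P_n\chi|+\max_{j\le r}\delta_jA_j\Big)\Gamma(\theta)<2^{-M}\Gamma(\theta).$$
This proves the claim. Each such loop increases $\theta$ by at least $\nu\Gamma(\theta)/2$. Hence some $f^{(k)}$ equals $\theta h$ with $\theta>\theta^*$.

*Step 3: it cannot return.* Let $R=2^r-1$. If $f\in\operatorname{span}\mathcal D_r$ has $f(0)=R$, then $f(j)=Rz_j$ for all $j>r$. Therefore
$$PL(Yf)\ge\kappa_0L(-R)+\sum_{j>r}\kappa_jL(Rz_j)=\kappa_0L(-\infty)+\Delta,$$
where, by (10),
$$\Delta=\int_R^\infty\Big\{\sum_{j>r}\kappa_jz_jw(\theta z_j)-\kappa_0w(-\theta)\Big\}d\theta>0.$$

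On the other hand, $PL(Y\theta h)\to\kappa_0L(-\infty)$ as $\theta\to\infty$. Choose $\theta^*>R$ so that this risk is below $\kappa_0L(-\infty)+\Delta/3$ for all $\theta\ge\theta^*$. Since $L$ is bounded, we also have $\sup_f|L_n(f)-PL(Yf)|<\Delta/3$.

By Lemma A.1, the polygonal path after $f^{(k)}$ never meets $\{f:f(0)=R\}$. Thus $f(0)\ge0$ at every iterate, and $\mathcal E(f)\ge\kappa_0$. ∎

### Proof of Theorem 1(ii)

If (P1) fails, apply Theorem 2.

**Failure of (P2).** Let $w(-u_0)=0$ with $u_0>0$. Take a point $x_0$ with label $-1$ and mass $\varepsilon$, and a point $x_1$ with label $+1$ and mass $1-\varepsilon$. Use the predictors $\mathbf 1_{x_0}$ and $h=\mathbf 1_{x_1}+D\mathbf 1_{x_0}$, where $D=2u_0/(\nu w(0))$.

As the empirical mass of $x_0$ tends to zero, the first step selects $h$ and gives $f(x_0)\to2u_0$. So for small $\varepsilon$, with probability tending to one, $f(x_0)\ge u_0$ after one step.

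Whenever $f(x_0)\ge u_0$, the residuals satisfy $U(x_1)\ge0$ and $0\ge U(x_0)\ge-\zeta(f(x_0)-u_0)$. The fit of either predictor at $x_0$ is then at least $U(x_0)$. Hence a step removes at most half of $f(x_0)-u_0$, and $x_0$ is always misclassified.

**Failure of (P3), with (P1) and (P2) holding.** The function $q$ is continuously differentiable and is not nondecreasing. By Sard's theorem it has a regular value $\pi\in(0,1)\setminus\{1/2\}$ that is attained at a point $u_0$ with $q'(u_0)<0$. By symmetry we may take $\pi>1/2$.

Put $F=C_\pi'$. By (1), all zeros of $F$ are simple. By (P1), $C_\pi(u)\to\infty$ as $|u|\to\infty$. Thus $u_0$ has neighboring zeros $u_-<u_0<u_+$, with
$$F>0\text{ on }(u_-,u_0),\qquad F<0\text{ on }(u_0,u_+),\qquad F'(u_\pm)>0>F'(u_0).$$
Since $F(0)<0$, there is a smallest positive zero $v$, and $F'(v)>0$. For some $\gamma>0$,
$$\gamma(1-\alpha)\le-F(\alpha v)\le\zeta v(1-\alpha)\qquad(0\le\alpha\le1). \tag{12}$$

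*Step 1: a balanced oscillation.* We construct $m\in\mathbb R$, $\eta>0$ and a centered random variable $\xi$ with finitely many values such that:

- (a) $EF(m+\xi)=0$ and $E\,\xi F(m+\xi)=0$;
- (b) $E[F'(m+\xi)(s+t\xi)^2]>0$ for all $(s,t)\ne(0,0)$;
- (c) the smallest value $\xi_{\min}$ of $\xi$ satisfies $m+\xi_{\min}<0$;
- (d) $E\,\xi F(\alpha m+\theta\xi)\le0$ whenever $\alpha,\theta\in[0,1]$ and $1-\alpha\le\eta(1-\theta)$.

Let $Z_0$ be the centered variable with values $u_--u_0$ and $u_+-u_0$. Fix $D>|u_0|$. Let $Z_\tau$ have the law of $Z_0$ with probability $1-\tau$, and equal each of $\pm D$ with probability $\tau/2$.

At $\tau=0$, the function $(m,\theta)\mapsto EC_\pi(m+\theta Z_\tau)$ has the critical point $(u_0,1)$, with positive definite Hessian. The implicit function theorem gives critical points $(m_\tau,\theta_\tau)\to(u_0,1)$ with positive definite Hessians. For small $\tau>0$, the choice $m=m_\tau$, $\xi=\theta_\tau Z_\tau$ satisfies (a)–(c).

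For (d), consider $\phi_\tau(\theta)=-E\,\xi F(m+\theta\xi)$. It vanishes at $0$ and $1$, and converges in $C^1[0,1]$ to $\phi_0$ as $\tau\to0$. The limit is positive on $(0,1)$, with $\phi_0'(0)>0>\phi_0'(1)$. We can therefore fix a small $\tau$ for which $\phi_\tau(\theta)\ge\gamma'\theta(1-\theta)$ with $\gamma'>0$.

For $\theta\ge1/2$, property (d) now follows from Lipschitz continuity in $\alpha$. For $\theta\le1/2$, it follows from uniform continuity of
$$-\theta^{-1}E\,\xi F(\alpha m+\theta\xi)=-\int_0^1E\,\xi^2F'(\alpha m+t\theta\xi)\,dt,$$
which is at least $\gamma'/2$ at $\alpha=1$.

*Step 2: the distribution and predictors.* The sample space consists of points $e_0,e_1,e_2,\dots$, a point $z$, and a sequence space $\Omega$. The point $e_j$ has mass $\varepsilon2^{-j}$ for $j\ge1$. Each of $z$ and $\Omega$ has mass $\varepsilon^2$, and $e_0$ has the remaining mass.

Conditionally on $\Omega$, the coordinates $\xi_1,\xi_2,\dots$ are independent copies of $\xi$. Extend them by zero outside $\Omega$. Let $p(x)=\pi$ everywhere, except that $p(z)=1-\pi$.

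The set $\mathcal D_r$ contains
$$h_0=v\mathbf 1_{e_0}+m\mathbf 1_\Omega,\qquad h_j=v\mathbf 1_{\{e_1,\dots,e_j\}}+\xi_j\ \ (1\le j\le r),\qquad\mathbf 1_\Omega,\qquad\mathbf 1_z.$$
It also contains a basis of the centered functions of $\xi_1,\dots,\xi_{r-1}$ on $\Omega$, with the bases nested in $r$. The span of the union contains the indicators of $z$ and of every $e_j$, and all functions of finitely many coordinates on $\Omega$. It is therefore dense.

*Step 3: the population path.* Run the algorithm on $\mathcal D_r$ with $P$ in place of $P_n$. We claim that for small $\varepsilon$, however ties are broken, every iterate has the form
$$f=\alpha h_0+\theta h_r-\beta v\mathbf 1_z,\qquad\alpha,\theta,\beta\in[0,1),$$
and that the three coefficients never decrease. Implied constants below do not depend on $\varepsilon$ or $r$.

Suppose $f$ has this form. Write $\bar\alpha=1-\alpha$, $\bar\theta=1-\theta$ and $\varepsilon_j=\varepsilon(1-2^{-j})$. Independence of the coordinates gives, for $1\le j\le r$,
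$$\begin{aligned}
\langle U,h_0\rangle&=-P(e_0)\,vF(\alpha v)-\varepsilon^2m\,EF(\alpha m+\theta\xi),\\
\langle U,h_j\rangle&=-\varepsilon_jvF(\theta v)-\mathrm I(j=r)\,\varepsilon^2E\,\xi F(\alpha m+\theta\xi),\\
\langle U,\mathbf 1_\Omega\rangle&=-\varepsilon^2EF(\alpha m+\theta\xi).
\end{aligned}$$
The centered basis functions have score zero. The norms are given by $\|h_0\|^2=P(e_0)v^2+\varepsilon^2m^2$ and $\|h_j\|^2=\varepsilon_jv^2+\varepsilon^2E\xi^2$. By (a), both expectations above are $O(\bar\alpha+\bar\theta)$.

Let $\Theta(\cdot)$ denote a positive term of exactly the stated order. By (12), the scores of $h_0$, $h_j$ and $\mathbf 1_\Omega$ are respectively
$$\Theta(\bar\alpha)+O(\varepsilon^2\bar\theta),\qquad\Theta(\sqrt\varepsilon\,\bar\theta)+O(\varepsilon^{3/2}\bar\alpha),\qquad O(\varepsilon(\bar\alpha+\bar\theta)).$$
Hence
$$\text{largest score}\gtrsim\bar\alpha+\sqrt\varepsilon\,\bar\theta. \tag{13}$$
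For small $\varepsilon$, neither $\mathbf 1_\Omega$ nor a centered basis function is selected. Three cases remain.

- If $h_0$ is selected, (13) forces $\sqrt\varepsilon\,\bar\theta\lesssim\bar\alpha$. By (12), the increment of $\alpha$ is positive and at most $(\nu\zeta+O(\varepsilon^{3/2}))\bar\alpha<\bar\alpha$.
- If $h_j$ with $j\ge1$ is selected, (13) forces $\bar\alpha\lesssim\sqrt\varepsilon\,\bar\theta$, so (d) applies. The second term of $\langle U,h_r\rangle$ is then nonnegative. Since $\varepsilon_j/\|h_j\|$ is strictly increasing in $j$, we must have $j=r$. The increment of $\theta$ is positive and at most $(\nu\zeta+O(\varepsilon))\bar\theta<\bar\theta$.
- If $\mathbf 1_z$ is selected, its absolute score is $\varepsilon|F(\beta v)|$. The increment of $\beta$ is $-\nu F(\beta v)/v\in(0,(1-\beta)/2]$.

This proves the claim. Lemma A.1 also holds for $P$, so all scores tend to zero. By (12) and (13), the iterates converge to $f_\infty=h_0+h_r-v\mathbf 1_z$.

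Until $\mathbf 1_z$ is first selected, $f(z)=0$, so the prediction at $z$ differs from the Bayes rule. When it is selected, (13) gives $\bar\alpha+\bar\theta\lesssim\sqrt\varepsilon$, and this bound persists by monotonicity. From then on, for small $\varepsilon$,
$$f\le(m+\xi_{\min})/2<0\quad\text{on }\{\xi_r=\xi_{\min}\}.$$
Either error implies
$$\mathcal E(f)\ge\delta:=(2\pi-1)\,\varepsilon^2\Pr(\xi=\xi_{\min}).$$
Fix such an $\varepsilon$. Neither $\varepsilon$ nor $\delta$ depends on $r$.

*Step 4: the sample path.* Fix $r$ and let $V=\operatorname{span}\mathcal D_r$. All scores vanish at $f_\infty$, so it is a critical point of the risk on $V$.

The Hessian there is positive definite. At $z,e_0,\dots,e_r$, the conditional risk has second derivative $F'(v)>0$. Members of $V$ vanish at $e_j$ for $j>r$. On $\Omega$ they have the form $s(\xi_1,\dots,\xi_{r-1})+t\xi_r$, and (b) applies conditionally on the first $r-1$ coordinates.

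Choose a small closed ball $\mathcal B\subset V$ around $f_\infty$ with two properties. Its members are negative on $\{\xi_r=\xi_{\min}\}$, and the risk on its boundary exceeds $PL(Yf_\infty)$ by at least some $3\Delta>0$. Let $\mathcal N$ be the set of interior points of $\mathcal B$ with risk below $PL(Yf_\infty)+\Delta$.

Every population path enters the open set $\mathcal N$. The possible tie choices form a finitely branching tree. By König's lemma, the entrance times have a common finite bound.

The predictors in $\mathcal D_r$ are measurable with respect to one finite partition. Hence empirical scores, updates and risks converge to their population versions uniformly on compact subsets of $V$. Near a population iterate, an empirical maximizer of the absolute score is therefore, for large $n$, a population maximizer at that iterate.

By induction, with probability tending to one, the sample path makes the same selections as some population path and stays arbitrarily close to it until it enters $\mathcal N$. During this time, $f(z)=0$ exactly before $\mathbf 1_z$ is selected, and $f<0$ on $\{\xi_r=\xi_{\min}\}$ afterwards.

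Once $\sup_{\mathcal B}|L_n(f)-PL(Yf)|<\Delta$, Lemma A.1 prevents a path that has entered $\mathcal N$ from reaching the boundary of $\mathcal B$. Thus $\mathcal E(f)\ge\delta$ at every iterate. ∎

### Proof of Theorem 3

Let $x_j=(j,0,\dots,0)$ have label $y_j=(-1)^{j+1}$, for $j=0,\dots,J$. Give $x_0$ mass $\varepsilon$ and the other points equal masses. With probability tending to one, the empirical masses satisfy $0<\mu_0\le2\varepsilon$ and $\mu_j\ge1/(2J)$ for $j\ge1$. Put $\varepsilon'=\mu_0/(\mu_0+\mu_1)\le4J\varepsilon$.

We show that, for small $\varepsilon$, every tree induces the partition
$$\Pi=\{x_0,x_1\},\{x_2\},\dots,\{x_J\}.$$
Implied constants do not depend on $\varepsilon$, $n$ or the step number.

Suppose the first $t$ steps used $\Pi$. For $j\ge1$, let $u_j=y_jf(x_j)$, and let $\rho_j$ be $y_j$ times the mean residual in the leaf of $x_j$. Each step adds $\nu\rho_j$ to $u_j$. At the start of an outer loop,
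$$\rho_1=(1-\varepsilon')w(u_1)-\varepsilon'w(-u_1),\qquad\rho_j=w(u_j)\quad(j\ge2).$$
If $\varepsilon'\le b_1/(4b_2)$ and $u_j\ge0$, condition (4) places $\rho_je^{u_j}$ in $[b_1/2,b_2]$.

Within the loop, each step multiplies $\rho_j$ by a factor in $[1/2,1]$, and $u_j$ increases by at most $M\nu b_2$ in total. By induction, $u_j\ge0$ and $\rho_j\asymp e^{-u_j}$ throughout. The increments of $e^{u_j}$ are therefore bounded above and below by positive constants. Hence $e^{u_j}\asymp1+t$ and $\rho_j\asymp(1+t)^{-1}$.

Let $u$ be the value of $u_1$ at the start of the current loop. Then
$$|U(x_0)|\le w(-u)+\zeta(u_1-u)\lesssim(1+t)^{-1}.$$
Since $\rho_1=(1-\varepsilon')U(x_1)+\varepsilon'U(x_0)$, for small $\varepsilon$ we have $y_jU(x_j)\asymp(1+t)^{-1}$ for every $j\ge1$.

The mean squared error of the fit on $\Pi$ is at most $\mu_0\{U(x_0)-U(x_1)\}^2\lesssim\varepsilon(1+t)^{-2}$. Any other partition into at most $J$ intervals joins $x_j$ and $x_{j+1}$ for some $j\ge1$. Their residuals have opposite signs, so its mean squared error is at least
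$$\{U(x_j)-U(x_{j+1})\}^2/(4J)\gtrsim(1+t)^{-2}.$$
For small $\varepsilon$, step $t+1$ therefore uses $\Pi$ as well.

It follows that $f(x_0)=u_1\ge0$ at every iterate, and $\mathcal E(f)\ge\varepsilon$. ∎

### Proof of Theorem 4

Abbreviate $v_k(p(X))$ to $v_k$. Let $S_k$ be the sum of the empirical norms of all base fits in the first $k$ outer loops. We prove by induction that, for each fixed $k$,
$$P|\sigma(f^{(k)})-\sigma(v_k)|+P_n|\sigma(f^{(k)})-\sigma(v_k)|=o_P(1),\qquad S_k=o_P(\sqrt M). \tag{14}$$
The case $k=0$ is trivial. Assume (14) for $k-1$.

*Step 1: the surrogate.* Put $\hat c=c(Yf^{(k-1)})$ and $c^\circ=c(Yv_{k-1})$. We claim that
$$P_n|\hat c-c^\circ|=o_P(1). \tag{15}$$
For $k=1$ the two functions coincide. For $k>1$, let $\omega_\eta(x)$ be the supremum of $|c(yu)-c(yv_{k-1})|$ over $y=\pm1$ and $|\sigma(u)-\sigma(v_{k-1})|\le\eta$. Then
$$P_n|\hat c-c^\circ|\le P_n\omega_\eta+(\lambda/\eta)\,P_n|\sigma(f^{(k-1)})-\sigma(v_{k-1})|.$$
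The continuity assumption gives $P\omega_\eta\to0$ as $\eta\to0$, which proves (15).

Up to a constant, $H_k$ equals $G(f)=P_n[\ell(Yf)+\hat c\,Yf]$. Condition 2 gives $G\ge-B$ and $G(0)\le B$. With either start, the squared norms of the fits in one loop therefore sum to at most $A=\max\{2L(0),4B\}/\nu$.

Let $[u]_R$ denote $u$ clipped to $[-R,R]$. The functions $\ell(u)$ and $\ell(u)+\lambda u$ are monotone, with finite limits at $+\infty$ and $-\infty$ respectively. So there are numbers $\epsilon_R\to0$ with
$$\ell(u)+\gamma u\ge\ell([u]_R)+\gamma[u]_R-\epsilon_R\qquad(u\in\mathbb R,\ 0\le\gamma\le\lambda). \tag{16}$$

Put $Q^*=E\inf_uQ_k(p(X),u)$. By (16), $EQ_k(p,[v_k]_R)\le Q^*+\epsilon_R$. The function $Q_k$ is Lipschitz in $u$, uniformly in $p$. By density, there are therefore functions $\bar f$ in the span of $\bigcup_n\mathcal G_n$ with $EQ_k(p,\bar f)$ arbitrarily close to $Q^*$. For each of them, (15) gives $G(\bar f)\to EQ_k(p,\bar f)$ in probability.

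*Step 2: an upper bound early in the loop.* Fix $\delta\in(0,1)$. Apply Lemma A.2 to the norms of the first $\lceil\delta M\rceil$ fits of loop $k$, with $s_1=1+S_{k-1}$. By induction, $\delta M/s_1^2\to\infty$ in probability. Hence one of these steps has $a_ts_t=o_P(1)$.

The iterate $f$ just before that step is $\nu$ times a sum of base fits whose norms total at most $s_t$. Convexity and (6) give
$$G(f)-G(\bar f)\le\langle U,\bar f-f\rangle_n=o_P(1).$$
Since $G$ decreases within the loop,
$$G(f)\le Q^*+o_P(1)\quad\text{for all iterates of the loop from step }\lceil\delta M\rceil\text{ onward}. \tag{17}$$

*Step 3: a matching lower bound.* By (16), (15) and Lemma A.3, for each $R$,
$$G(f^{(k)})\ge EQ_k(p,[f^{(k)}]_R)-\epsilon_R-o_P(1)\ge Q^*-\epsilon_R-o_P(1). \tag{18}$$
Thus $G$ decreases by only $o_P(1)$ after step $\lceil\delta M\rceil$. By (7) and the Cauchy–Schwarz inequality,
$$S_k-S_{k-1}\le\sqrt{A\lceil\delta M\rceil}+o_P(\sqrt M).$$
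As $\delta$ is arbitrary, $S_k=o_P(\sqrt M)$.

Next, (17) and (18) give $EQ_k(p,[f^{(k)}]_R)-Q^*\le\epsilon_R+o_P(1)$. For $\eta>0$, define
$$\Delta_\eta(p)=\inf\Big\{Q_k(p,u)-\inf_{u'}Q_k(p,u'):\ |\sigma(u)-\sigma(v_k(p))|\ge\eta\Big\}.$$
Strict convexity makes this positive for every $p$. For any $t>0$, Markov's inequality yields
$$P|\sigma(f^{(k)})-\sigma(v_k)|\le\sigma(-R)+\eta+P(\Delta_\eta(p(X))\le t)+\epsilon_R/t+o_P(1).$$
Let $R\to\infty$, then $t\to0$, then $\eta\to0$. This proves the statement for $P$ in (14). The statement for $P_n$ follows by applying Lemma A.3 to the three terms of $\{\sigma(f)-\sigma(v_k)\}^2$. The induction is complete.

*Step 4: part (i).* If $p>1/2$ and $v_{k-1}\ge0$, monotonicity of $c$ gives
$$\partial_uQ_k(p,0)\le(2p-1)\{\ell'(0)+c(0)\}=-(2p-1)w(0)<0.$$
Hence $v_k(p)>0$ for all $k\ge1$. Similarly $v_k(p)<0$ when $p<1/2$. Together with (14), this gives $\mathcal E(f^{(K)})\to0$ in probability.

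*Step 5: part (ii).* By part (i) and a subsequence argument, we may assume $K_n\to\infty$. We first show that $C_p(v_k)\to\inf C_p$, where $C_p$ is extended to $\pm\infty$ by limits.

For $p=1/2$ we have $v_k=0$, which is a minimizer by (1) and (P3). Let $p>1/2$; the other case is symmetric. The coefficient of the linear term in (5) is nonincreasing in $v_{k-1}$. Since $v_1>v_0$, the sequence $v_k$ is nondecreasing, with some limit $v_\infty$.

If $v_\infty$ is finite, the first-order conditions give $C_p'(v_\infty)=0$. By (1) and (P3), $v_\infty$ is then a global minimizer. If $v_\infty=\infty$, note that $C_p'(u)\le\partial_uQ_k(p,u)<0$ on each interval $[v_{k-1},v_k)$. With (P3), this shows that $C_p$ decreases on all of $\mathbb R$. The claim follows in both cases.

Since $L$ is bounded and monotone, $L(yu)$ is a continuous function of $\sigma(u)\in[0,1]$. Thus (14) gives $L_n(f^{(k)})\to EC_p(v_k)$ in probability. By Lemmas A.1 and A.3, for each fixed $k$,
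$$PL(Yf^{(K_n)})\le L_n(f^{(k)})+o_P(1)=EC_p(v_k)+o_P(1).$$
By dominated convergence, $EC_p(v_k)\to E\inf C_p$ as $k\to\infty$. This proves convergence of the risk to its infimum.

Finally, if $u$ has the wrong sign, then (P3) and smoothness give
$$C_p(u)\ge C_p(0)\ge\inf C_p+(2p-1)^2w(0)^2/(2\zeta).$$
By Jensen's inequality, $\mathcal E(f)^2$ is at most $2\zeta/w(0)^2$ times the excess risk of $f$, a comparison of the type studied in [4]. Consistency follows. ∎

### Proof of Corollary 4.1

If $M_n\to\infty$, then (2) holds and Theorem 4(ii) applies. Otherwise $M_n$ equals a constant $M$ along a subsequence. Apply Theorem 2 for part (i), or Theorem 3 for part (ii), with this $M$. ∎

## References

[1] Bartlett, P. L. and Traskin, M. (2007). AdaBoost is consistent. *Journal of Machine Learning Research*, 8:2347–2368.

[2] Bickel, P. J., Ritov, Y., and Zakai, A. (2006). Some theory for generalized boosting algorithms. *Journal of Machine Learning Research*, 7:705–732.

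[3] Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

[4] Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101:138–156.

[5] Breiman, L. (2004). Population theory for boosting ensembles. *Annals of Statistics*, 32:1–11.

[6] Delong, Ł., Lindholm, M., Nazar, T., and Zakrisson, H. (2026). Tree-based transformed gradient boosting. arXiv:2612.19355.

[7] Devroye, L., Györfi, L., and Lugosi, G. (1996). *A Probabilistic Theory of Pattern Recognition*. Springer.

[8] Freund, Y. (2001). An adaptive version of the boost by majority algorithm. *Machine Learning*, 43:293–318.

[9] Friedman, J. H. (2001). Greedy function approximation: a gradient boosting machine. *Annals of Statistics*, 29:1189–1232.

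[10] Jones, L. K. (1987). On a conjecture of Huber concerning the convergence of projection pursuit regression. *Annals of Statistics*, 15:880–882.

[11] Krause, N. and Singer, Y. (2004). Leveraging the margin more carefully. In *Proceedings of the Twenty-first International Conference on Machine Learning*.

[12] Li, A. H. and Bradic, J. (2018). Boosting in the presence of outliers: adaptive classification with nonconvex loss functions. *Journal of the American Statistical Association*, 113:660–674. arXiv:1510.01064.

[13] Lin, Y. (2004). A note on margin-based loss functions in classification. *Statistics & Probability Letters*, 68:73–82.

[14] Long, P. M. and Servedio, R. A. (2010). Random classification noise defeats all convex potential boosters. *Machine Learning*, 78:287–304.

[15] Müller, S. (1999). Variational models for microstructure and phase transitions. In *Calculus of Variations and Geometric Evolution Problems*, Lecture Notes in Mathematics 1713. Springer.

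[16] Nock, R. and Mansour, Y. (2024). How to boost any loss function. In *Advances in Neural Information Processing Systems*. arXiv:2407.02279.

[17] Park, S. Y. and Liu, Y. (2011). Robust penalized logistic regression with truncated loss functions. *Canadian Journal of Statistics*, 39:300–323.

[18] Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *Journal of Machine Learning Research*, 11:2387–2422.

[19] Telgarsky, M. (2013). Boosting with the logistic loss is consistent. In *Conference on Learning Theory*. arXiv:1305.2648.

[20] Wang, Z. (2018). Robust boosting with truncated loss functions. *Electronic Journal of Statistics*, 12:599–650.

[21] Wu, Y. and Liu, Y. (2007). Robust truncated hinge loss support vector machines. *Journal of the American Statistical Association*, 102:974–983.

[22] Zhang, T. and Yu, B. (2005). Boosting with early stopping: convergence and consistency. *Annals of Statistics*, 33:1538–1579.

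[23] Zhou, Z., Mertikopoulos, P., Bambos, N., Boyd, S., and Glynn, P. W. (2017). Stochastic mirror descent in variationally coherent optimization problems. In *Advances in Neural Information Processing Systems*.
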